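# An elementary proof of uniform-in-time differential privacy for Langevin algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a theorem of Bertazzi, Johnston, Roberts and Durmus. The theorem states that the final state of the unadjusted Langevin algorithm is (Rényi) differentially private, uniformly in the number of iterations, when the potential is a smooth strongly convex function plus a possibly non-convex term with bounded gradient. We condition on the first step of the chain, translate one Gaussian integral and apply Hölder's inequality. The proof uses no stochastic calculus, coupling, auxiliary process or shifted divergence, and there is no sequence of shifts to optimise. The assumptions are unchanged and the constant is smaller by a factor of at least three. The same argument covers stochastic gradient Langevin dynamics.

## 1. Introduction

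Differential privacy (DP) (Dwork et al., 2006) limits how much the law of a randomised algorithm may change when one record of the dataset is replaced. For a Markov chain Monte Carlo algorithm, the most direct guarantees charge a cost for every iteration, so they deteriorate over the long runs that sampling requires. When only the final state is released, the cost can remain bounded. This was shown by Chourasia et al. (2021) for strongly convex losses, and by Altschuler & Talwar (2022) for convex losses on a bounded domain.

Bertazzi et al. (2025, Theorem 5.2) obtained such a guarantee for the unadjusted Langevin algorithm (ULA) with a non-convex potential on the whole of $\mathbb R^d$. Their proof embeds the chain in a stochastic differential equation and shows that two solutions driven by the same noise stay close. It then builds a third process that travels from one solution to the other, and concludes with Girsanov's theorem and exponential bounds on stochastic integrals.

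We know of no other published proof of this theorem. However, two discrete-time methods can be adapted to it, and they are the appropriate benchmark for simplicity. The first is privacy amplification by iteration (Feldman et al., 2018). It follows a shifted Rényi divergence, defined as an infimum over an $\infty$-Wasserstein ball, and updates it through two lemmas proved by coupling. Chien & Li (2024), Bravo et al. (2025) and Koloskova et al. (2025) have taken it beyond smooth convex losses. The second method constructs an auxiliary process and applies a composition rule along its path (Altschuler & Chewi, 2025; Bok et al., 2024; Daeijavad & Asoodeh, 2026), in the spirit of Arnaudon et al. (2006). In both methods one must also find a sequence of shifts that closes the gap by the final time, usually by solving a constrained optimisation problem.

**Contributions of this work.** In Section 3 we bound the Rényi divergence for a general chain with Gaussian increments by one induction on its transition densities. The idea of paying a Gaussian cost to remove part of a displacement is due to Feldman et al. (2018, Lemma 20). Our inductive step combines it with the calculation behind Rényi composition (Mironov, 2017, Proposition 1), as does the shifted composition rule of Altschuler & Chewi (2025). The simplification comes from two choices.

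1. We condition on the *first* step of the chain. The induction hypothesis then concerns two starting points, and the shift is a change of variable in an integral over $\mathbb R^d$. No intermediate law or process has to be constructed.
2. With $k$ steps *remaining*, we allow the two points to be as far apart as two noiseless runs can be *after* $k$ steps. These distances are already supplied by the assumption on the chain and vanish at $k=0$. There is therefore no schedule to find and no terminal constraint to check.

In Section 4 we deduce Theorem 5.2 of Bertazzi et al. (2025), as well as their other four theorems on Langevin algorithms. The complete proof of the main theorem consists of Appendices A.1, A.2 and B.1 and the geometric sum in Corollary 3.3. It relies on none of the cited results.

## 2. Preliminaries

Let $\mathcal S$ be a collection of datasets with a symmetric adjacency relation. A randomised algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if
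$$\mathbb P(\mathcal A(\mathcal D)\in B)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathcal D')\in B)+\delta$$
for all adjacent $\mathcal D,\mathcal D'$ and all measurable $B$.

Every output considered here has a positive Lebesgue density. If $p$ and $q$ are the densities of $\mathcal A(\mathcal D)$ and $\mathcal A(\mathcal D')$, their Rényi divergence of order $\alpha>1$ is
$$\mathsf D_\alpha(p\Vert q)=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha},$$
and $\mathsf D_1(p\Vert q)=\int p\log(p/q)$. The algorithm is *$(\alpha,\varepsilon)$-Rényi differentially private* if $\mathsf D_\alpha(p\Vert q)\le\varepsilon$ for all adjacent datasets (Mironov, 2017).

All our guarantees have the same form. For $C>0$, we say that $\mathcal A$ is *private at level $C$* if, for all $\alpha\ge1$ and $\delta\in(0,1)$, it is $(\alpha,\varepsilon_\alpha)$-Rényi differentially private and $(\varepsilon_\delta,\delta)$-differentially private with
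$$\varepsilon_\alpha=\alpha C/4,\qquad \varepsilon_\delta=C/4+\sqrt{C\log(1/\delta)}.$$
Privacy at level $C$ implies privacy at every larger level, and for $\delta\ge1$ there is nothing to prove. The following conversion is standard (Bun & Steinke, 2016; Mironov, 2017).

**Lemma 2.1.** *If $\mathcal A$ is $(\alpha,\alpha C/4)$-Rényi differentially private for every $\alpha>1$, then it is private at level $C$.*

*Proof.* This follows from the inequalities of Jensen and Markov; see Appendix A.1. ∎

We shall use two elementary facts. First, for $\alpha>1$ and positive integrable functions $f,g$ on any measure space,
$$\Big(\int f\Big)^{\alpha}\Big(\int g\Big)^{1-\alpha}\le\int f^\alpha g^{1-\alpha}.\tag{1}$$
This is Hölder's inequality applied to $f=(f^\alpha g^{1-\alpha})^{1/\alpha}\,g^{1-1/\alpha}$. Second, if $\varphi$ is the density of $\mathcal N(0,\sigma^2I_d)$ and $u\in\mathbb R^d$, then
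$$\int\varphi(z+u)^\alpha\varphi(z)^{1-\alpha}\,\mathrm dz=e^{\lambda|u|^2},\qquad \lambda:=\frac{\alpha(\alpha-1)}{2\sigma^2},\tag{2}$$
because the integrand equals $e^{\lambda|u|^2}\varphi(z+\alpha u)$.

## 3. Privacy of Markov chains with Gaussian increments

In this section we study the chain
$$x^{\mathcal D}_{k+1}=F_{\mathcal D}(x^{\mathcal D}_k,\eta_{k+1})+\sigma z_{k+1},\qquad x_0^{\mathcal D}=x_0\in\mathbb R^d.\tag{3}$$
Here $\sigma>0$, the maps $F_{\mathcal D}$ are measurable, and the $z_k$ are independent standard Gaussian vectors. The $\eta_k$ are i.i.d., take finitely many values and are independent of $(z_k)$. They represent mini-batches and can be ignored in the case of ULA. For $n\ge1$ we consider the final state and the path,
$$\mathcal A_s(\mathcal D)=x_n^{\mathcal D},\qquad \mathcal A_p(\mathcal D)=(x_1^{\mathcal D},\dots,x_n^{\mathcal D}).$$

### 3.1. Releasing the final state

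Our only assumption describes how quickly two noiseless runs can separate.

**Assumption 3.1.** There are numbers $0=r_0<r_1\le r_2\le\cdots$ such that, for all adjacent $\mathcal D,\mathcal D'$, all $\eta$, all $x,y\in\mathbb R^d$ and all $k\ge0$,
$$|x-y|\le r_k\quad\Longrightarrow\quad|F_{\mathcal D}(x,\eta)-F_{\mathcal D'}(y,\eta)|\le r_{k+1}.$$

**Proposition 3.2** (Final state). *Under Assumption 3.1, for every $\alpha>1$ the algorithm $\mathcal A_s$ is $(\alpha,\varepsilon)$-Rényi differentially private with*
$$\varepsilon=\frac{\alpha}{2\sigma^2}\sum_{k=1}^{n}(r_{k+1}-r_{k-1})^2.$$

*Proof.* We compare $k$-step transition densities from points at most $r_k$ apart. The first update takes the distance to at most $r_{k+1}$. Translating the first Gaussian variable by at most $r_{k+1}-r_{k-1}$ brings it down to $r_{k-1}$, where the induction hypothesis applies. The calculation is written out in Appendix A.2. ∎

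**Corollary 3.3.** *Suppose there are $\rho\in[0,1)$ and $b>0$ such that*
$$|F_{\mathcal D}(x,\eta)-F_{\mathcal D'}(y,\eta)|\le\rho|x-y|+b\tag{4}$$
*for all adjacent $\mathcal D,\mathcal D'$ and all $x,y,\eta$. Then, for every $n$, the algorithm $\mathcal A_s$ is private at level*
$$\frac{2b^2(1+\rho)^2}{\sigma^2(1-\rho^2)}\le\frac{8b^2}{\sigma^2(1-\rho^2)}.\tag{5}$$

*Proof.* Take $r_k=b(1-\rho^k)/(1-\rho)$, with $\rho^0=1$. Assumption 3.1 holds because $r_{k+1}=\rho r_k+b$. The differences are $r_{k+1}-r_{k-1}=b(1+\rho)\rho^{k-1}$, and their squares sum over $k\ge1$ to $b^2(1+\rho)^2/(1-\rho^2)$. Now apply Proposition 3.2 and Lemma 2.1. ∎

### 3.2. Releasing the path

For completeness, we also record the usual composition bound.

**Proposition 3.4** (Path). *Suppose there is $b>0$ such that $|F_{\mathcal D}(x,\eta)-F_{\mathcal D'}(x,\eta)|\le b$ for all adjacent $\mathcal D,\mathcal D'$ and all $x,\eta$. Then $\mathcal A_p$ is private at level $2nb^2/\sigma^2$.*

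*Proof.* We integrate out the states one at a time; see Appendix A.3. ∎

## 4. Privacy of Langevin algorithms with non-convex potentials

We now apply these bounds to ULA and to its stochastic gradient version.

### 4.1. The unadjusted Langevin algorithm

For a posterior $\pi_{\mathcal D}\propto e^{-U_{\mathcal D}}$ and a step size $\gamma>0$, ULA is the chain
$$x^{\mathcal D}_{k+1}=x^{\mathcal D}_k-\gamma\nabla U_{\mathcal D}(x^{\mathcal D}_k)+\sqrt{2\gamma}\,z_{k+1},\qquad x^{\mathcal D}_0=x_0.$$
The next condition is Assumption 5.1 of Bertazzi et al. (2025).

**Assumption 4.1.** There are constants $c,a,L>0$ with the following properties. Each potential has the form $U_{\mathcal D}=V_{\mathcal D}+K$, where $V_{\mathcal D}$ and $K$ are continuously differentiable and $|\nabla V_{\mathcal D}|\le c$. The function $K$ does not depend on the data and, for all $x,y\in\mathbb R^d$,
$$|\nabla K(x)-\nabla K(y)|\le L|x-y|,\qquad\langle\nabla K(x)-\nabla K(y),x-y\rangle\ge a|x-y|^2.\tag{6}$$

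We write $a_\gamma:=a-\gamma L^2/2$, which is positive for $\gamma<2a/L^2$. We can now state the main theorem.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $\gamma\in(0,2a/L^2)$. For every $n\ge1$, the $n$-th state of ULA is private at level $8c^2/a_\gamma$. Moreover,*
$$\frac{8c^2}{a_\gamma}\le\frac{C_3}{3},\qquad\text{where}\quad C_3=c^2\Big(\frac{2(L+1)}{a-\gamma L^2/2}+1\Big)^2.$$
*In particular, it is private at level $C_3$, which is Theorem 5.2 of Bertazzi et al. (2025).*

*Proof.* The gradient step for $K$ is a contraction, and the data move each update by at most $\gamma c$. Hence Corollary 3.3 applies with $b=2\gamma c$. The constants are computed in Appendix B.1. ∎

The corresponding statement for the path is their Theorem 5.4.

**Theorem 4.3.** *Suppose that $|\nabla U_{\mathcal D}-\nabla U_{\mathcal D'}|\le c$ for all adjacent datasets. For every $\gamma>0$, the path of ULA up to time $n$ is private at level $n\gamma c^2$.*

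*Proof.* Apply Proposition 3.4 with $b=\gamma c$ and $\sigma^2=2\gamma$. ∎

### 4.2. Stochastic gradient Langevin dynamics

Now let $\mathcal D=(w_1,\dots,w_m)$, and call two datasets adjacent when they differ in one entry. For a loss $\ell$ and an inverse temperature $\beta>0$, consider
$$x^{\mathcal D}_{k+1}=x^{\mathcal D}_k-\frac\gamma s\sum_{i\in A_{k+1}}\nabla_x\ell(x_k^{\mathcal D},w_i)+\sqrt{2\gamma/\beta}\,z_{k+1},\qquad x_0^{\mathcal D}=x_0.\tag{7}$$
The mini-batches $A_k$ are independent uniform subsets of $\{1,\dots,m\}$ of size $s$, independent of the Gaussian noise. Thus (7) is an instance of (3) with $\eta_k=A_k$ and $\sigma^2=2\gamma/\beta$.

**Assumption 4.4.** The loss has the form $\ell(x,w)=v(x,w)+K(x)$, where both terms are continuously differentiable in $x$, $|\nabla_xv|\le c$, and $K$ satisfies (6).

**Theorem 4.5.** *Let Assumption 4.4 hold and let $\gamma\in(0,2a/L^2)$. For every $n\ge1$, the $n$-th state of (7) is private at level $8\beta c^2/a_\gamma$. If $\nabla_xv(x,w)$ does not depend on $x$, it is private at level $8\beta c^2/(s^2a_\gamma)$.*

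*Proof.* The argument for Theorem 4.2 applies to each mini-batch; see Appendix B.2. ∎

These two levels are at most one third of $\beta C_3$ and $\beta C_3/s^2$, the constants in Theorems 5.6 and 5.7 of Bertazzi et al. (2025). The next result gives their Theorem 5.8.

**Theorem 4.6.** *Suppose that $|\nabla_x\ell(x,w)-\nabla_x\ell(x,w')|\le c$ for all $x,w,w'$. Then the path of (7) up to time $n$ is private at level $n\gamma\beta c^2/s^2$.*

*Proof.* Adjacent datasets differ in at most one term of the sum in (7). Hence Proposition 3.4 applies with $b=\gamma c/s$. ∎

### 4.3. Comments on the bounds

Although we did not optimise the radii, the first expression in (5) is the best possible level that is uniform in $n$. To see this, take $K(x)=a|x|^2/2$, $L=a$ and $\gamma\le1/a$. Let $V_{\mathcal D}(x)=-V_{\mathcal D'}(x)=c\langle e,x\rangle$ for a unit vector $e$. Then ULA satisfies (4) with $\rho=1-\gamma a$ and $b=2\gamma c$.

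The two final states are Gaussian. Their means are $b(1-\rho^n)/(1-\rho)$ apart, and their common covariance is $\sigma^2(1-\rho^{2n})(1-\rho^2)^{-1}I_d$. By (2), their Rényi divergence is
$$\frac\alpha4\cdot\frac{2b^2(1+\rho)^2}{\sigma^2(1-\rho^2)}\cdot\frac{1-\rho^n}{1+\rho^n},$$
and the last factor tends to $1$. The limiting level in this example is $4c^2(2-\gamma a)/a$, so the numerical constant $8$ in Theorem 4.2 cannot be lowered, as one sees by letting $\gamma\to0$.

For strongly convex losses, the same limiting constant appears in Bok et al. (2024, Theorem 4.2). In that setting their result is finer than ours, since it gives the exact trade-off function at each finite $n$.

## 5. Conclusions

We have derived the uniform-in-time privacy of ULA and of stochastic gradient Langevin dynamics from Hölder's inequality, one Gaussian integral and a geometric series. The potential enters only through (4), so the data-dependent term needs neither convexity nor a Lipschitz gradient. Our argument stays in discrete time. It bypasses, and does not reprove, the propositions on general stochastic differential equations from which Bertazzi et al. (2025) derive their theorems.

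## References

Altschuler, J. M. and Chewi, S. Shifted composition I: Harnack and reverse transport inequalities. *IEEE Transactions on Information Theory*, 71(1):90–113, 2025.

Altschuler, J. M. and Talwar, K. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*, 2022.

Arnaudon, M., Thalmaier, A., and Wang, F.-Y. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bulletin des Sciences Mathématiques*, 130(3):223–233, 2006.

Bertazzi, A., Johnston, T., Roberts, G. O., and Durmus, A. Differential privacy guarantees of Markov chain Monte Carlo algorithms. *ICML*, PMLR 267:3931–3951, 2025. arXiv:2502.17150.

Bok, J., Su, W., and Altschuler, J. M. Shifted interpolation for differential privacy. *ICML*, 2024. arXiv:2403.00278.

Bravo, M., Flores-Mella, J. P., and Guzmán, C. Mixing times and privacy analysis for the projected Langevin algorithm under a modulus of continuity. arXiv:2501.04134, 2025.

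Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

Chien, E. and Li, P. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068, 2024.

Chourasia, R., Ye, J., and Shokri, R. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.

Daeijavad, A. and Asoodeh, S. Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo. arXiv:2612.19641, 2026.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. Privacy amplification by iteration. *FOCS*, 2018. arXiv:1808.06651.

Koloskova, A., Allouah, Y., Jha, A., Guerraoui, R., and Koyejo, S. Certified unlearning for neural networks. arXiv:2506.06985, 2025.

Mironov, I. Rényi differential privacy. *IEEE CSF*, pp. 263–275, 2017.

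## A. Proofs for Sections 2 and 3

### A.1. Proof of Lemma 2.1

Jensen's inequality gives $\mathsf D_1\le\mathsf D_\alpha$, so the case $\alpha=1$ follows by letting $\alpha\downarrow1$. For a measurable set $B$, splitting according to whether $p\le e^\varepsilon q$ and applying Markov's inequality gives
$$\int_Bp-e^\varepsilon\int_Bq\le\int_{\{p>e^\varepsilon q\}}p\le e^{-(\alpha-1)\varepsilon}\int p^\alpha q^{1-\alpha}\le e^{(\alpha-1)(\alpha C/4-\varepsilon)}.$$
For $\varepsilon=\varepsilon_\delta$ and $\alpha=1+2\sqrt{\log(1/\delta)/C}$, the right-hand side equals $\delta$. ∎

### A.2. Proof of Proposition 3.2

Fix $\alpha>1$ and adjacent $\mathcal D,\mathcal D'$. Write $F(x)=F_{\mathcal D}(x,\eta_1)$ and $G(y)=F_{\mathcal D'}(y,\eta_1)$, and let $\mathbb E$ denote the average over $\eta_1$. Let $p_k(x,\cdot)$ and $q_k(y,\cdot)$ be the $k$-step transition densities for the two datasets. They are mixtures of translates of $\varphi$, hence positive and bounded. Set
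$$H_k(x,y)=\int p_k(x,t)^\alpha\,q_k(y,t)^{1-\alpha}\,\mathrm dt,\qquad M_k=\sup_{|x-y|\le r_k}H_k(x,y).$$

Since $p_1(x,t)=\mathbb E\,\varphi(t-F(x))$ and $q_1(y,t)=\mathbb E\,\varphi(t-G(y))$, (1) and (2) give
$$H_1(x,y)\le\mathbb E\,e^{\lambda|F(x)-G(y)|^2}.\tag{8}$$
By Assumption 3.1, it follows that $M_1\le e^{\lambda r_2^2}=e^{\lambda(r_2-r_0)^2}$.

Now let $k\ge2$ and $|x-y|\le r_k$, so that $|G(y)-F(x)|\le r_{k+1}$. The vector $u=(1-r_{k-1}/r_{k+1})\,(G(y)-F(x))$ satisfies
$$|u|\le r_{k+1}-r_{k-1},\qquad|F(x)+u-G(y)|\le r_{k-1}.\tag{9}$$
Condition on the first step of each chain, and replace $z$ by $z+u$ in the first integral:
$$\begin{aligned}
p_k(x,t)&=\mathbb E\int\varphi(z+u)\,p_{k-1}(F(x)+u+z,\,t)\,\mathrm dz,\\
q_k(y,t)&=\mathbb E\int\varphi(z)\,q_{k-1}(G(y)+z,\,t)\,\mathrm dz.
\end{aligned}$$
Apply (1) to these two integrals over $(\eta_1,z)$, and integrate in $t$ using Tonelli's theorem. This gives
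$$H_k(x,y)\le\mathbb E\int\varphi(z+u)^\alpha\varphi(z)^{1-\alpha}\,H_{k-1}\big(F(x)+u+z,\;G(y)+z\big)\,\mathrm dz.$$
By (9), the last factor is at most $M_{k-1}$. Identity (2) and the bound on $|u|$ therefore yield
$$M_k\le M_{k-1}\,e^{\lambda(r_{k+1}-r_{k-1})^2}.$$
By induction,
$$\log H_n(x_0,x_0)\le\log M_n\le\lambda\sum_{k=1}^n(r_{k+1}-r_{k-1})^2,$$
and dividing by $\alpha-1$ proves the proposition. ∎

### A.3. Proof of Proposition 3.4

Inequality (8) does not use Assumption 3.1, and it gives $H_1(x,x)\le e^{\lambda b^2}$ for every $x$. The two paths have densities $p=\prod_{k=1}^np_1(x_{k-1},x_k)$ and $q=\prod_{k=1}^nq_1(x_{k-1},x_k)$. Integrating successively in $x_n,\dots,x_1$ gives $\int p^\alpha q^{1-\alpha}\le e^{n\lambda b^2}$. Hence $\mathsf D_\alpha(p\Vert q)\le\alpha nb^2/(2\sigma^2)$, and Lemma 2.1 applies. ∎

## B. Proofs for Section 4

### B.1. Proof of Theorem 4.2

By (6) and the Cauchy–Schwarz inequality, $a\le L$. Therefore
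$$(1-\gamma L)^2\le1-2\gamma a+\gamma^2L^2=1-2\gamma a_\gamma<1,$$
and $\rho:=\sqrt{1-2\gamma a_\gamma}$ lies in $[0,1)$. Let $T(x)=x-\gamma\nabla K(x)$. Expanding the square and using (6),
$$|T(x)-T(y)|^2\le(1-2\gamma a+\gamma^2L^2)|x-y|^2=\rho^2|x-y|^2.$$
ULA is the chain (3) with $F_{\mathcal D}=T-\gamma\nabla V_{\mathcal D}$ and $\sigma^2=2\gamma$. Since $|\nabla V_{\mathcal D}|\le c$ for every dataset, (4) holds with $b=2\gamma c$. Corollary 3.3 gives privacy at level
$$\frac{8(2\gamma c)^2}{2\gamma\cdot2\gamma a_\gamma}=\frac{8c^2}{a_\gamma}.$$
Finally, $L\ge a_\gamma$ and the arithmetic–geometric mean inequality give $C_3\ge c^2(3+2/a_\gamma)^2\ge24c^2/a_\gamma$. ∎

### B.2. Proof of Theorem 4.5

With $T$ and $\rho$ as in Appendix B.1, the update map of (7) is
$$F_{\mathcal D}(x,A)=T(x)-\frac\gamma s\sum_{i\in A}\nabla_xv(x,w_i).$$
The second term has norm at most $\gamma c$, so (4) holds with $b=2\gamma c$. If $\nabla_xv$ does not depend on $x$, the contributions of all shared records cancel in $F_{\mathcal D}(x,A)-F_{\mathcal D'}(y,A)$, and (4) holds with $b=2\gamma c/s$. Corollary 3.3 with $\sigma^2=2\gamma/\beta$ gives the two stated levels. ∎
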